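# Code Lengths Are the Optimal Weights for Sequential Change Detection by Weighted $\ell_2$ Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Xie detect a change from $p$ to $q$ in a stream of symbols by scanning a weighted $\ell_2$ divergence. We ask which weights minimize the delay at a given average run length $\gamma$, and find that the answer essentially does not depend on $q$. When short windows are scanned, the code lengths $\log(1/p_i)$ are first-order optimal for all $q$ at once, up to a factor $1+O(\|p\|_\infty)$. For every $p$ and every minimum window length, explicit weights are optimal within a factor of two. Up to the same factor, they are minimax among all positive semidefinite kernels, for every absolute norm of the change. For nested bins, we prove an entropy inequality showing that the bins along each chain share one code length as their weight budget. This gives the asymptotically exact trade-off between resolutions. In particular, the best single kernel for all dyadic resolutions up to $n$ loses a factor $(\frac14+o(1))\log_2 n$ in delay.

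## I. Introduction

A sequential change detector is judged by its average run length (ARL) when nothing changes and by its expected detection delay (EDD) after a change. For known distributions, the best delay at ARL $\gamma$ is asymptotically $\log\gamma/\mathrm{KL}(q\|p)$ [2]. When $q$ is unknown, it is common to compare adjacent windows through a quadratic form in their empirical distributions. The form must then be chosen.

Xie and Xie [1] use the divergence $\sum_i\sigma_i(p_i-q_i)^2$ and select the weights by a semidefinite program that balances the post-change mean against the null variance. They also observe that larger weighted divergence means shorter delay at a fixed threshold. However, the threshold needed for a given ARL moves with the weights, and it is governed by large deviations. So which weights minimize the delay *at equal ARL*?

One might expect the best weights to emphasize the symbols whose probabilities change most. We show that this gains almost nothing. Each symbol has its own ceiling, set by the cost of a false alarm caused by that symbol alone, and all the ceilings can nearly be reached together. The contributions are as follows.

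- One weight vector is nearly optimal for every $q$ (Theorem 1). When short windows are scanned and $\|p\|_\infty\to0$, the minimal delay is
$$(1+o(1))\,\frac{\log\gamma}{\sum_i(q_i-p_i)^2\log(1/p_i)}.$$
- Non-diagonal kernels do no better in the minimax sense (Theorem 2).
- For nested bins, the feasible weights are characterized by their sums along chains (Theorem 3).
- The performances that any kernel can attain at several resolutions form, asymptotically, an explicit polyhedron. Weighted $\ell_2$ divergences attain all of it (Theorem 4).

Section II gives the setting and earlier work. Section III reduces the delay to an information number. Sections IV and V optimize that number for symbols and for nested bins. Proofs are in the Appendix.

## II. Preliminaries

### A. Weighted $\ell_2$ Detection Procedure

Let $p$ be a positive distribution on $\Omega=\{1,\dots,n\}$, $n\ge2$, with smallest entry $p_{\min}$. Write $p_C$ for $p$ conditioned on $C$, and $e_i$ for the point mass at $i$. Logarithms are natural.

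The observations $(x_t)_{t\in\mathbb Z}$ are independent. Under $\mathbb P_\infty$ they all have law $p$. Under $\mathbb P_0$, those with $t\ge1$ have law $q$.

A *kernel* is a matrix $\Sigma\succeq0$. We write
$$\|x\|_\Sigma^2=x^T\Sigma x,\qquad D=\max_{i,j}\|e_i-e_j\|_\Sigma,$$
and assume $D>0$. Diagonal kernels give the weighted $\ell_2$ divergences. General kernels give all maximum mean discrepancies (MMD) on $\Omega$ [3].

At time $t$, cut the last $4M$ observations into four consecutive blocks of length $M$, with empirical distributions $\xi,\xi',\eta,\eta'$. Set
$$\chi_{t,M}=M(\xi-\eta)^T\Sigma(\xi'-\eta'),\qquad 
\mathcal T=\inf\Big\{t\ge1:\max_{M_0\le M\le M_1}\chi_{t,M}\ge b\Big\}.$$
This is the window-limited procedure of [1], with window lengths $2M$. We use
$$\mathrm{ARL}=\mathbb E_\infty\mathcal T,\qquad \mathrm{EDD}=\mathbb E_0\min\{\mathcal T,2M_1\}.$$
We truncate because a missed change eventually leaves every window, which can make $\mathbb E_0\mathcal T$ infinite.

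### B. Related Work

Kernel scan procedures are analyzed in [1], [4], [5] through Gaussian approximations. Kalinke and Gavioli-Akilagun [6] prove non-asymptotic ARL guarantees, and delay bounds that are minimax up to logarithms for a given kernel. Their thresholds are sufficient conditions based on the supremum or second moment of the kernel, so they do not identify the fastest kernel.

For fixed samples, kernels are usually selected by a mean-to-variance ratio [7] or aggregated [8]. At constant error probability, optimal multinomial tests use powers of $p_i$ as weights [9], [10]. Quadratic tests are known to lose efficiency at small error probabilities [11], [12]. Our information number is analogous to a Bahadur slope [13], and our aim is to optimize it over all quadratic forms.

The sharp quadratic lower bound on binary relative entropy is due to Hoeffding [14] and Kearns and Saul [15]. Distribution-dependent and weighted Pinsker inequalities for total variation appear in [16], [17]. For uniform $p$, the corresponding $\ell_2$ constant is the critical point of the mean-field Potts model [18], where $\log n$ already appears.

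Our proofs use an entropy subadditivity bound of the type in [19] and a form of Maurey's sampling argument [20]. Theorem 3 is modeled on the logarithmic Hardy–Littlewood–Sobolev inequality [21]. To our knowledge, the optimality statements of Theorems 1–4 are new.

## III. Information Number of a Quadratic Detector

For distributions $\mu,\nu$ on $\Omega$, let $K(\mu,\nu)=\mathrm{KL}(\mu\|p)+\mathrm{KL}(\nu\|p)$. For $\kappa\in(0,\infty]$, define
$$\lambda_\kappa(\Sigma)=\inf_{K(\mu,\nu)\le\kappa}\frac{K(\mu,\nu)}{\|\mu-\nu\|_\Sigma^2},\qquad 
I_\kappa(\Sigma,q)=\lambda_\kappa(\Sigma)\,\|q-p\|_\Sigma^2 .$$
Zero denominators are excluded from all infima. The *information number* $I_\kappa$ is invariant under scaling of $\Sigma$. The parameter $\kappa$ will be $\log\gamma$ divided by the shortest window length.

Let $\mathrm{kl}$ denote binary relative entropy. Two scalar functions govern the results:
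$$w_\kappa(P)=\inf_{\mathrm{kl}(x\|P)+\mathrm{kl}(y\|P)\le\kappa}\frac{\mathrm{kl}(x\|P)+\mathrm{kl}(y\|P)}{(x-y)^2},\qquad F_\kappa(t)=\max\{t,t^2/\kappa\}.$$

**Lemma 1 (Ceiling for One Bin).** For every kernel and every $C$ with $P=p(C)\in(0,1)$,
$$\lambda_\kappa(\Sigma)\|p_C-p\|_\Sigma^2\le(1-P)^2w_\kappa(P)\le F_\kappa(\log(1/P)).$$

For fixed $p$ and $\Sigma$, the exponent in the next proposition is the one suggested by Sanov's theorem. To optimize over kernels on growing alphabets, we need error terms that do not involve $n$.

**Proposition 1 (Uniform ARL Bounds).** For $L>0$, let $\beta(L)=\big[L/(2\lambda_{L/(2M_0)}(\Sigma))\big]^{1/2}$.

1. If $\sqrt b\ge\beta(L)+6D$, then $\mathrm{ARL}\ge e^L/(4M_1)$.
2. If $0<\sqrt b\le\beta(L)-6D$ and $M_1\ge L^2$, then $\mathrm{ARL}\le8M_1e^L$.

Consider any sequence of problems, in which $n,p,q,\Sigma,M_0,M_1$ may all vary, such that
$$L=\log\gamma\to\infty,\quad \kappa=\frac{L}{2M_0},\quad M_1\ge L^2,\quad F_\kappa\Big(\log\frac1{p_{\min}}\Big)\log M_1=o(L).\tag{1}$$
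For example, suppose $M_0=1$, $1/p_{\min}$ is polynomial in $n$, and $M_1$ is polynomial in $n$ and $L$. Then $\log\gamma\gg\log^2n$ suffices for the last condition.

**Proposition 2 (Delay at Given ARL).** Assume (1) and write $I=I_\kappa(\Sigma,q)$.

1. Every threshold with $\mathrm{ARL}\ge\gamma$ gives $\mathrm{EDD}\ge(1-o(1))\min\{L/I,2M_1\}$.
2. If $2M_0\le L/I\le M_1$, some threshold with $\mathrm{ARL}\ge\gamma$ gives $\mathrm{EDD}\le(1+o(1))L/I$.

The error terms are uniform in $\Sigma$ and $q$.

Thus, when the scanned windows cover the delay, the design problem is to maximize $I_\kappa(\Sigma,q)$.

**Remark 1 (Comparison With the Gaussian Approximation).** Fix $p,\Sigma,M_0$ and take $M_1=\lceil b^3\rceil$. Proposition 1 gives $\log\mathrm{ARL}\sim2\lambda_\infty(\Sigma)b$. The formula in [1, Theorem 3] has an exponent quadratic in $b$, so it does not hold in this limit and cannot be used to compare weights.

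## IV. Optimal Weights

### A. One Weight Vector for All Changes

Write $\pi=\|p\|_\infty$ and
$$\Sigma^*=\mathrm{Diag}\{w_\kappa(p_1),\dots,w_\kappa(p_n)\},\qquad 
c(\pi)=\min\Big\{2,\ \frac{\log(1/\pi)}{\log(1/\pi)-1+\pi}\Big\}.$$
Note that $c(\pi)\to1$ as $\pi\to0$.

**Theorem 1 (Simultaneously Optimal Weights).**

1. For every $p$, $\kappa$, $q$ and every diagonal $\Sigma$,
$$I_\kappa(\Sigma,q)\le\|q-p\|_{\Sigma^*}^2\le c(\pi)\,I_\kappa(\Sigma^*,q).$$
2. Suppose $\pi\le1/64$ and $\kappa\ge\log(1/p_{\min})$. Let $\Sigma^{\log}=\mathrm{Diag}\{\log(1/p_i)\}$ and $S(q)=\|q-p\|^2_{\Sigma^{\log}}$. Then, for every $q$ and every diagonal $\Sigma$,
$$(1-\pi)^2I_\kappa(\Sigma,q)\le S(q)\le(1+18\pi)\,I_\kappa(\Sigma^{\log},q).$$

The competitor $\Sigma$ may be chosen with full knowledge of $q$. Combining part 2 with Proposition 2 answers the question of the Introduction.

**Corollary 1 (Minimal Delay).** Assume (1), $M_0=1$, $\pi\to0$ and $M_1\ge2L/S(q)$. The infimum of the EDD over all weights and thresholds with $\mathrm{ARL}\ge\gamma$ is $(1+o(1))\log\gamma/S(q)$. The weights $\sigma_i=\log(1/p_i)$ attain it to first order.

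**Remark 2 (Effect of the Shortest Window).** As $\kappa\to0$, inequality (5) in the Appendix gives $w_\kappa(P)\to1/(4P(1-P))$. Very long windows therefore lead to Pearson-type weights. As $P\to0$ with $\kappa$ bounded below, Lemma 1 and Theorem 3 applied to a single bin give $w_\kappa(P)\sim F_\kappa(\log(1/P))$.

**Remark 3 (Prior Information).** Suppose, as in [1], that $p$ is only known to lie in a set $\mathcal X$, and require the ARL constraint throughout $\mathcal X$. Then $\lambda_\kappa$ is replaced by its infimum over $\mathcal X$. Lowering weights can only raise $\lambda_\kappa$. The proof of Theorem 1 therefore applies to the weights $\inf_{p\in\mathcal X}w_\kappa(p_i)$, with $\pi=\sup_{\mathcal X}\|p\|_\infty$. If the hypotheses of part 2 hold on $\mathcal X$, one may use $\log(1/\sup_{p\in\mathcal X}p_i)$.

### B. Comparison With General Kernels

A norm $\mathcal N$ on $\mathbb R^n$ is *absolute* if it is invariant under sign changes of the coordinates. Examples are the $\ell_r$ norms, the $\chi^2$ norm at $p$, and the relative $\ell_2$ norm of [1].

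**Theorem 2 (Minimax Optimality Among All Kernels).** Let $\mathcal N$ be absolute, and let $v=\min_{a\ne0}\|a\|_{\Sigma^*}^2/\mathcal N(a)^2$. For every $p$ and $\kappa$,
$$\frac{v}{c(\pi)}\le\inf_{q\ne p}\frac{I_\kappa(\Sigma^*,q)}{\mathcal N(q-p)^2}\le\sup_{\Sigma\succeq0}\ \inf_{q\ne p}\frac{I_\kappa(\Sigma,q)}{\mathcal N(q-p)^2}\le v .$$

For the $\ell_1$ norm, $1/v=\sum_i1/w_\kappa(p_i)$. With short windows and $\pi\to0$, the minimax delay of kernel detectors against small changes of $\ell_1$ size $\epsilon$ is therefore
$$(1+o(1))\,\frac{\log\gamma}{\epsilon^2}\sum_i\frac1{\log(1/p_i)} .$$
For uniform $p$ the sum is $n/\log n$. By Pinsker's inequality, the corresponding factor for a likelihood-ratio detector that knows $q$ is at most $2$.

### C. Illustrating Example: Emphasizing the Changed Symbols

Let $p$ be uniform, $n$ even and $\kappa\ge\log n$. For small $\epsilon$, take
$$q-p=\epsilon\,(n^{1/4},-n^{1/4},1,-1,\dots,1,-1).$$
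Maximizing $\sum_i\sigma_i(q_i-p_i)^2$ under the variance constraint $\sum_i\sigma_i^2p_i^2\le1$ gives $\sigma\propto(\sqrt n,\sqrt n,1,\dots,1)$. By Lemma 1, these weights have information number at most $(3+o(1))\epsilon^2\sqrt n\log n$. Code-length weights give $(1+o(1))\epsilon^2n\log n$. The weights tuned to the true change are thus slower by a factor of at least $(\frac13-o(1))\sqrt n$.

## V. Optimal Weights for Nested Bins

Continuous data are binned in [1], and the appropriate resolution is rarely known. It is natural to weight coarse and fine bins together.

### A. Code-Length Criterion

Let $\mathcal C$ be a family of nonempty proper subsets of $\Omega$, any two of which are nested or disjoint. Given $\sigma_C\ge0$, define
$$\|x\|_\Sigma^2=\sum_{C\in\mathcal C}\sigma_C\,x(C)^2,\qquad s(C)=\sum_{C'\supseteq C}\sigma_{C'},\qquad \ell(C)=\log\frac1{p(C)}.$$
In this section $\pi=\max_{C\in\mathcal C}p(C)$.

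**Theorem 3 (Feasible Weights on a Hierarchy).**

1. For every $C\in\mathcal C$,
$$\lambda_\infty(\Sigma)s(C)\le\ell(C)-\log(1-\pi),\qquad \lambda_\kappa(\Sigma)s(C)\le(1-\pi)^{-2}F_\kappa(\ell(C)).$$
2. If $s(C)\le\ell(C)-4$ for all $C$, then $\lambda_\infty(\Sigma)\ge1$. That is, for all $\mu,\nu$,
$$\sum_{C}\sigma_C\big(\mu(C)-\nu(C)\big)^2\le\mathrm{KL}(\mu\|p)+\mathrm{KL}(\nu\|p).$$
3. Fix $\kappa_0>0$. If $s(C)\le F_\kappa(\ell(C))$ for all $C$, then $\lambda_\kappa(\Sigma)\ge1-o(1)$ as $\pi\to0$. This is uniform in $p$, $\mathcal C$, the weights and $\kappa\ge\kappa_0$.

Parts 1 and 2 determine the budget of each chain up to an additive constant, whatever the depth or shape of the hierarchy.

### B. Trade-Off Between Resolutions

Let $\Pi_1,\dots,\Pi_J$ be successively finer partitions of $\Omega$. Suppose $\Pi_j$ has $n_j$ bins of equal $p$-probability, as in quantile binning, where $1=n_0<n_1<\dots<n_J$ are powers of two. Put $\|x\|_{(j)}=\sum_{C\in\Pi_j}|x(C)|$.

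A kernel *achieves* the profile $a=(a_1,\dots,a_J)$ if
$$I_\kappa(\Sigma,q)\ge a_j\|q-p\|_{(j)}^2\quad\text{for all }q\text{ and }j.$$
In the setting of Proposition 2, a change of size $\epsilon$ at resolution $j$ then has first-order delay at most $\log\gamma/(a_j\epsilon^2)$. Since $\|x\|_{(j)}$ increases with $j$, it suffices to consider nonzero profiles with $a_1\ge\dots\ge a_J\ge a_{J+1}:=0$.

**Theorem 4 (Achievable Profiles).** If any kernel $\Sigma\succeq0$ achieves $a$, then
$$\sum_{i\le j}(n_i-n_{i-1})\,a_i\le F_\kappa(\log n_j),\qquad j=1,\dots,J.\tag{2}$$
Conversely, if (2) holds, the weights $\sigma_C=n_j(a_j-a_{j+1})$ for $C\in\Pi_j$ achieve $\vartheta a$. Here $\vartheta\to1$ as $n_1\to\infty$, uniformly in $J$, $a$ and $\kappa\ge\kappa_0$. If $\kappa\ge\log n_J$ and $n_1\ge64$, one may take $\vartheta=(1-1/n_1)(1-4/\log n_1)$.

**Corollary 2 (Cost of an Unknown Resolution).** Let $p$ be uniform on $n=2^J$ symbols. Use the dyadic partitions into $2^j$ bins, $j_0\le j\le J$, where $j_0\to\infty$ and $j_0=o(J)$. Let $a_j^*$ be the best value achievable at resolution $2^j$ alone. Let $R$ be the infimum of the factors for which one kernel achieves $(a_j^*/R)_j$. Then
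$$R\sim\tfrac14\log_2n\quad\text{if }\kappa\ge\log n,\qquad R\sim\tfrac16\log_2n\quad\text{if }\kappa<\infty\text{ is fixed}.$$

**Remark 4 (Mixing Versus Parallel Detectors).** Running one detector per resolution only adds $\log J$ to $L$ in the union bound behind Proposition 1. This costs nothing to first order under (1). Corollary 2 therefore separates aggregation by a maximum, as in [8], from every method that combines the resolutions into one fixed kernel.

## VI. Conclusion

At equal ARL, nearly optimal weights are determined by the pre-change distribution and the shortest window. With short windows they are code lengths. The same budget describes nested bins and limits every other kernel. The delay statements are first-order in $\log\gamma$ and concern a fixed quadratic form with a common threshold. The numerical constants have not been optimized, and the best additive constant in Theorem 3 remains open.

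## Appendix: Proofs

Throughout, $h(z)=(1+z)\log(1+z)-z$, so that $\mathrm{KL}(\mu\|p)=\int h(\mu/p-1)\,dp$. We use three elementary facts:

- $h(z)/z^2=\int_0^1(1-t)(1+tz)^{-1}dt$ is decreasing in $z$.
- $h(z)\ge z(\log z-1)$ for $z>0$.
- $h(-t)=\sum_{j\ge2}t^j/(j(j-1))\ge e^t-1-t$ for $t\in[0,1]$.

### A. Proof of Lemma 1 (Ceiling for One Bin)

Take $\mu=xp_C+(1-x)p_{C^c}$ and $\nu=yp_C+(1-y)p_{C^c}$. Then
$$K(\mu,\nu)=\mathrm{kl}(x\|P)+\mathrm{kl}(y\|P),\qquad \mu-\nu=\frac{x-y}{1-P}(p_C-p).$$
This gives the first inequality.

For the second, let $\ell=\log(1/P)$ and $t=\min\{1,\kappa/\ell\}$, and take $y=P$, $x=P+t(1-P)$. By convexity, $\mathrm{kl}(x\|P)\le t\ell\le\kappa$. Hence $(1-P)^2w_\kappa(P)\le\ell/t=F_\kappa(\ell)$. ∎

### B. Proof of Proposition 1 (Uniform ARL Bounds)

Let $\rho(z)=\max\{\|\mu-\nu\|_\Sigma:K(\mu,\nu)\le z\}\le D$. Then
$$\beta(L)=\sup_{0<z\le L/(2M_0)}\sqrt{L/(2z)}\,\rho(z).$$
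Mixing $\mu$ and $\nu$ with $p$ shows that, for $c\ge1$,
$$\rho(z)\le\rho(cz)\le c\rho(z),\qquad \beta(L)\le\beta(cL)\le c\beta(L).\tag{3}$$

Set $U=\frac{\sqrt M}2(\xi+\xi'-\eta-\eta')$ and $V=\frac{\sqrt M}2(\xi-\xi'-\eta+\eta')$. Each is a sum of $4M$ point masses with coefficients $\pm1/(2\sqrt M)$. Hence, for any independent observations,
$$\chi_{t,M}=\|U\|_\Sigma^2-\|V\|_\Sigma^2,\qquad \mathbb E\|U-\mathbb EU\|_\Sigma^2+\mathbb E\|V-\mathbb EV\|_\Sigma^2\le D^2.\tag{4}$$

Let $N=2M$. Pair the $j$-th observation $x$ of the earlier half with the $j$-th observation $x'$ of the later half, and put $Y_j=\Sigma^{1/2}(e_x-e_{x'})$. Then $\|Y_j\|_2\le D$ and $\Sigma^{1/2}U=\sqrt M\,\bar Y$. Under $\mathbb P_\infty$, for a unit vector $u$, the Cramér transform of $\langle u,Y_1\rangle$ is
$$J_u(r)=\inf\{K(\mu,\nu):\langle u,\Sigma^{1/2}(\mu-\nu)\rangle=r\}.$$
By Chernoff's bound, a mean of $m$ copies of $\langle u,Y_1\rangle$ exceeds $\rho(L/m)$ with probability at most $e^{-L}$.

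**Step 1: Upper tail.** Let $r=\rho(L/N)+7D/\sqrt N$. We claim that $\mathbb P_\infty(\|\bar Y\|_2\ge r)\le2e^{-L}$. We may assume $r\le D$. Put
$$k=\lceil D\sqrt N/r\rceil,\qquad \epsilon=k/N,\qquad \omega^2=2D^2/k.$$
Both $\epsilon r$ and $\omega^2/r$ are at most $2D/\sqrt N$. In particular, $\epsilon\le2/7$ and $\omega<r$.

Let $A$ be the mean of the first $k$ vectors and $B$ the mean of the rest. Given the unordered sample, $A$ is a mean drawn without replacement, so $\|A-\bar Y\|_2\le\omega$ with conditional probability at least $1/2$.

Suppose this holds and $\|\bar Y\|_2\ge r$. With $u=A/\|A\|_2$,
$$\langle\bar Y,u\rangle\ge(\|\bar Y\|_2^2-\omega^2)^{1/2}\ge\|\bar Y\|_2-\omega^2/r,\qquad \|A\|_2\le2\|\bar Y\|_2.$$
Therefore
$$(1-\epsilon)\langle B,u\rangle=\langle\bar Y,u\rangle-\epsilon\|A\|_2\ge(1-2\epsilon)r-\omega^2/r>\rho(L/N).$$
By (3), $\langle B,u\rangle>\rho(L/(N-k))$. Since $B$ is independent of $A$, Chernoff's bound proves the claim.

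If $\sqrt b\ge\beta(L)+6D$, the claim and (4) give $\mathbb P_\infty(\mathcal T\le t)\le2tM_1e^{-L}$. Summing $\mathbb P_\infty(\mathcal T>t)$ over $t\ge0$ proves part 1.

**Step 2: Choice of a window.** Let $\tau^2$ be the largest variance of $\langle u,\Sigma^{1/2}e_x\rangle$ over unit vectors $u$, for $x\sim p$. Then
$$2\tau\sqrt z-2Dz\le\rho(z)\le2\tau\sqrt z+Dz/3.\tag{5}$$
The upper bound is Bernstein's bound on $J_u$ [22, Ch. 2].

For the lower bound, let $g$ be the centered projection with variance $\tau^2$, so that $|g|\le D$. Take $\mu,\nu=(1\pm\theta g)p$ with $\theta^2=z/(\tau^2+zD^2)$. Since $h(x)+h(-x)\le x^2/(1-x^2)$, we have $K(\mu,\nu)\le z$. Also $\|\mu-\nu\|_\Sigma\ge2\theta\tau^2\ge2\sqrt z(\tau-D\sqrt z)$.

Put $z_1=L/(2M_1)$. For $z_1\le z\le L/(2M_0)$, the choice $M=\lfloor L/(2z)\rfloor$ gives
$$\sqrt M\rho(L/(2M))\ge\sqrt{L/(2z)}\rho(z)-D.$$
For $z<z_1$, (5) gives $\rho(z)/\sqrt z\le\rho(z_1)/\sqrt{z_1}+\frac73D\sqrt{z_1}$. Since $M_1\ge L^2$, some $M\in[M_0,M_1]$ therefore satisfies
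$$\sqrt M\,r\ge\beta(L)-\tfrac76D,\qquad\text{where now } r=\rho(L/(2M)).$$

**Step 3: Lower tail.** For this $M$, choose $u$ with $J_u(r)\le L/N$, and put $a=\sqrt2D$. Under the hypothesis of part 2, $\sqrt Mr-3a\ge\sqrt b>0$. Tilt each pair by $e^{\theta\langle u,Y_j\rangle}$, with $\theta>0$ chosen so that $\langle u,Y_j\rangle$ has mean $r-a/\sqrt M$.

Under the tilt the observations remain independent, and $\mathbb EV=0$. By (4), with tilted probability at least $1/2$, both $\|U-\mathbb EU\|_\Sigma$ and $\|V\|_\Sigma$ are at most $a$. On this event $\langle u,\bar Y\rangle\le r$, so the log-likelihood ratio is at most $NJ_u(r)\le L$. On the same event,
$$\chi_{t,M}\ge(\sqrt Mr-2a)^2-a^2\ge(\sqrt Mr-3a)^2\ge b.$$
Thus $\mathbb P_\infty(\chi_{t,M}\ge b)\ge e^{-L}/2$. The trials at $t=4M,8M,\dots$ are independent, which proves part 2. ∎

### C. Proof of Proposition 2 (Delay at Given ARL)

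Write $\beta=\beta(L)$ and $\delta=\|q-p\|_\Sigma$, so that $L/I=2\beta^2/\delta^2$. Lemma 1 for singletons gives $\lambda_\kappa D^2\le4F_\kappa(\log(1/p_{\min}))$. By (1), uniformly in $\Sigma$ and $q$,
$$D\sqrt{\log M_1}=o(\beta),\qquad \log M_1=o(L),\qquad L/I\to\infty.$$
Apply Proposition 1 at $L\pm\log(16M_1)$ and use (3). It follows that $\mathrm{ARL}\ge\gamma$ forces $b\ge(1-o(1))\beta^2$, and that some $b=(1+o(1))\beta^2$ suffices.

By (4) and McDiarmid's inequality [22], each of $\|U-\mathbb E_0U\|_\Sigma$ and $\|V-\mathbb E_0V\|_\Sigma$ exceeds $D(1+y)$ with probability at most $e^{-2y^2}$. Take $y^2=2\log M_1$. Outside an event of probability $4M_1^{-2}$, these deviations are $o(\beta)$ for all $t\le2M_1$ and $M\le M_1$. The exceptional event affects the EDD by at most $8/M_1$.

We have $\|\mathbb E_0U\|_\Sigma\le\delta\sqrt M\min\{1,t/(2M)\}\le\delta\sqrt{t/2}$. An alarm at time $t\le2M_1$ thus requires $t\ge(1-o(1))2\beta^2/\delta^2$, which proves part 1.

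At $t=2M$ we have $\|\mathbb E_0U\|_\Sigma=\delta\sqrt M$ and $\mathbb E_0V=0$. A suitable $M=(1+o(1))\beta^2/\delta^2$ lies in $[M_0,M_1]$ and raises an alarm, which proves part 2. ∎

### D. Proof of Theorem 1 (Simultaneously Optimal Weights)

**Step 1: Upper bounds.** For diagonal $\Sigma$, $\|e_i-p\|_\Sigma^2\ge\sigma_i(1-p_i)^2$. Lemma 1 gives
$$\lambda_\kappa(\Sigma)\sigma_i\le w_\kappa(p_i)\le(1-\pi)^{-2}F_\kappa(\log(1/p_i)).$$
Multiplying by $(q_i-p_i)^2$ and summing proves the left inequality in both parts.

**Step 2: Subadditivity.** Suppose $\mu_i-p_i$ has one sign on a set $A$. We claim that
$$\sum_{i\in A}\mathrm{kl}(\mu_i\|p_i)\le\mathrm{KL}(\mu\|p).\tag{6}$$
By continuity, assume $\mu$ is positive. Then $\mathrm{kl}(\mu_i\|p_i)=\theta_i\mu_i-\log(1+z_i)$, where $z_i=p_i(e^{\theta_i}-1)>-1$ has the sign of $\mu_i-p_i$. For numbers of one sign, $\prod_A(1+z_i)\ge1+\sum_Az_i$. Setting $\theta_i=0$ outside $A$, the sum in (6) is at most $\int\theta\,d\mu-\log\int e^\theta dp\le\mathrm{KL}(\mu\|p)$.

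Applying (6) to both signs gives $\sum_i\mathrm{kl}(\mu_i\|p_i)\le2\,\mathrm{KL}(\mu\|p)$.

Next, let $d(x,P)=Ph(x/P-1)$, so that $\mathrm{kl}(x\|P)=d(x,P)+d(1-x,1-P)$. Since $h(z)/z^2$ decreases, the ratio $d(1-x,1-P)/d(x,P)$ is largest at $x=1$. Hence
$$\mathrm{kl}(x\|P)\le\frac{\log(1/P)}{\log(1/P)-1+P}\,d(x,P).$$
The coefficient increases with $P$, and $\sum_id(\mu_i,p_i)=\mathrm{KL}(\mu\|p)$. Together, the two bounds give $\sum_i\mathrm{kl}(\mu_i\|p_i)\le c(\pi)\mathrm{KL}(\mu\|p)$.

If $K(\mu,\nu)\le\kappa$, data processing makes each $(\mu_i,\nu_i)$ feasible in the definition of $w_\kappa(p_i)$. Summing over $i$ gives $\|\mu-\nu\|_{\Sigma^*}^2\le c(\pi)K(\mu,\nu)$. This proves part 1.

**Step 3: Code lengths.** Let $\ell_i=\log(1/p_i)\ge\log64$ and $K=K(\mu,\nu)$. We show that $\sum_i\ell_i(\mu_i-\nu_i)^2\le(1+18\pi)K$.

First suppose all entries of $\mu$ and $\nu$ are at most $1/2$. For $x\le1/2$, monotonicity gives
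$$\frac{d(x,p_i)}{(x-p_i)^2}\ge4d(\tfrac12,p_i)\ge2\ell_i-3.39\ge\frac{\ell_i}{0.85}.$$
For $z\ge0$ and $t\in[0,1]$, Young's inequality gives $zt\le h(z)+e^t-1-t\le h(z)+h(-t)$. This controls the cross term when $x$ and $y$ lie on opposite sides of $P$, so in all cases
$$(x-y)^2\le(x-P)^2+(y-P)^2+2P\,[d(x,P)+d(y,P)].$$
The weighted sum is therefore at most $(0.85+2\pi\log(1/\pi))K\le K$.

Now suppose some entry exceeds $1/2$. The binary inequality of [14], [15] states that, for $P<1/2$,
$$\mathrm{kl}(x\|P)\ge\frac{\log((1-P)/P)}{1-2P}(x-P)^2.$$
For $P\le1/64$ the coefficient is at least $\log(1/P)$. With (6), this gives $\sum_i\ell_i(\mu_i-p_i)_+^2\le\mathrm{KL}(\mu\|p)$, and likewise for $\nu$. In particular, $K\ge(31/64)^2\log(1/\pi)$.

Finally, use $(\mu_i-\nu_i)^2\le\mu_i^2+\nu_i^2$ and $x^2\le(x-p_i)_+^2+2p_ix$ to obtain
$$\sum_i\ell_i(\mu_i-\nu_i)^2\le K+4\pi\log(1/\pi)\le(1+18\pi)K.\qquad∎$$

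### E. Proof of Theorem 2 (Minimax Optimality Among All Kernels)

The first inequality follows from Theorem 1, and the second is immediate.

For the last, fix $\Sigma$ and call its inner infimum $\alpha$. Since $p$ is positive, homogeneity gives $\alpha\,\mathcal N(x)^2\le\lambda_\kappa\|x\|_\Sigma^2$ for every $x$ with $\sum_ix_i=0$.

Given $a\ne0$, take independent uniform signs $\varepsilon_i$ and set
$$x=\sum_i\varepsilon_ia_i\frac{e_i-p}{1-p_i}.$$
Lemma 1 gives $\lambda_\kappa\mathbb E\|x\|_\Sigma^2\le\|a\|_{\Sigma^*}^2$.

Choose $y$ of dual norm one with $\langle y,a\rangle=\mathcal N(a)$. Since $\mathcal N$ is absolute, $\mathcal N(x)\ge\sum_i\varepsilon_iy_ix_i$. Also $\mathbb E[\varepsilon_ix_i]=a_i$, so $\mathbb E\,\mathcal N(x)\ge\mathcal N(a)$. By Jensen's inequality, $\alpha\,\mathcal N(a)^2\le\|a\|_{\Sigma^*}^2$. ∎

### F. Proof of Theorem 3 (Feasible Weights on a Hierarchy)

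**Step 1: Necessity.** Let $\bar C$ be the largest bin containing $C$. The pair $\mu=p_C$, $\nu=p_{\Omega\setminus\bar C}$ has $K\le\ell(C)-\log(1-\pi)$ and $\|\mu-\nu\|_\Sigma^2\ge s(C)$. This proves the first bound in part 1. The second follows from Lemma 1 and $\|p_C-p\|_\Sigma^2\ge(1-\pi)^2s(C)$.

**Step 2: Decomposition by scale.** Steps 2–5 prove part 2. For $x\ge0$, let $\mathcal C_x$ consist of the maximal bins with $s(C)>x$. A bin belongs to $\mathcal C_x$ exactly when $s(C)-\sigma_C\le x<s(C)$. Hence
$$\|\mu-\nu\|_\Sigma^2=\int_0^\infty\sum_{C\in\mathcal C_x}(\mu(C)-\nu(C))^2\,dx.$$
The bins of $\mathcal C_x$ are disjoint and have probability at most $u=u_0e^{-x}$, where $u_0=e^{-4}$.

For $z\ge0$, let $H(z)=\max_{0\le t\le1}(2zt-t^2)$. This function is convex, increasing, and at most $\min\{z^2,2z\}$. Checking the possible signs shows that, for $a,a'\ge-P$,
$$(a-a')^2\le\Phi_P(a)+\Phi_P(a'),\qquad \Phi_P(a)=a_+^2+P^2H(a_+/P)+2a_-^2.$$
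Apply this with $P=p(C)$, $a=\mu(C)-P$ and $a'=\nu(C)-P$. It suffices to bound the total contribution of $\mu$ by $\mathrm{KL}(\mu\|p)$.

Let $g=(\mu/p-1)_+$ and $\bar g=(1-\mu/p)_+$. By Jensen's inequality and $\int_0^\infty u\,dx=u_0$, that contribution is at most
$$\int_0^\infty\sum_{C\in\mathcal C_x}\Big(\int_Cg\,dp\Big)^2dx+u_0\int\big(H(g)+2\bar g^2\big)\,dp.\tag{7}$$
We may assume $g\not\equiv0$.

**Step 3: Rearrangement.** Let $g_*$ be the decreasing rearrangement of $g$ on $(0,1)$, and put $G(u)=\int_0^ug_*\le1$. At scale $u$, let $\tau=g_*(u)$ and split $g=(g-\tau)_++\min\{g,\tau\}$.

The integrals of the first part over disjoint bins sum to at most $\alpha=G(u)-u\tau$. The integral of the second part over a bin $C$ is at most $u\tau$, and its square is at most $u\int_C\min\{g,\tau\}^2dp$. Thus
$$\sum_{C\in\mathcal C_x}\Big(\int_Cg\,dp\Big)^2\le\alpha^2+2\alpha u\tau+u\Big(u\tau^2+\int_u^1g_*^2\Big)=G(u)^2+u\int_u^1g_*^2.$$
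Now use $|dx|=du/u$, Fubini's theorem and $vg_*(v)\le1$. The first term of (7) is at most
$$\int_0^{u_0}\frac{G(u)^2}{u}\,du+\int g\min\{1,u_0g\}\,dp.\tag{8}$$

**Step 4: A logarithmic Hardy inequality.** Put $m=G(u_0)\in(0,1]$ and $A(u)=G(u)(m-G(u))/(mu)\ge0$. Almost everywhere on $(0,u_0)$,
$$A\ge g_*+g_*\log(A/g_*),$$
where the right side is read as zero when $g_*=0$. By substitution and by Fubini's theorem, respectively,
$$\int_0^{u_0}g_*\log\frac{G(m-G)}m\,du=m\log m-2m,\qquad \int_0^{u_0}\frac Gu\,du=\int_0^{u_0}g_*\log\frac{u_0}u\,du.$$
Since $G^2/u=m(G/u-A)$, these identities yield
$$\int_0^{u_0}\frac{G^2}u\,du\le\int_0^{u_0}g_*\,m\log\frac{eu_0g_*}m\,du\le\int g\,\Lambda(u_0g)\,dp.\tag{9}$$
Here $\Lambda(z)=\sup_{0<m\le1}m\log(ez/m)$, which equals $z$ for $z\le1$ and $1+\log z$ for $z>1$. We set $\Lambda(0)=0$.

**Step 5: Pointwise comparison.** We have $2u_0\bar g^2\le\bar g^2/2\le h(-\bar g)$. By (7)–(9), it remains to check that, for $z\ge0$,
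$$z\Lambda(u_0z)+z\min\{1,u_0z\}+u_0H(z)\le h(z).$$
If $z\le1/u_0$, the left side is at most $3u_0z^2$, while $h(z)/z^2\ge u_0^2h(1/u_0)\ge3u_0$. If $z>1/u_0$, the left side is at most $z(\log z-2+2u_0)\le h(z)$. This proves part 2.

**Step 6: An inequality for finite $\kappa$.** For part 3 we need the following fact. If $G:[0,\infty)\to[0,1]$ is nonincreasing and $\int G\le\kappa$, then
$$\int_0^\infty G^2\,dF_\kappa\le\int_0^\infty G\,dt.\tag{10}$$
This is clear for $\kappa=\infty$. Otherwise put $A=\int_0^\kappa G$, $B=\int_\kappa^\infty G$ and $v=G(\kappa)\le A/\kappa$.

Since $G(1-G)\ge v(1-G)$ on $[0,\kappa]$,
$$\int_0^\kappa G^2\le A-v(\kappa-A)\le A-vB.$$
Since $(t-\kappa)G(t)\le\int_\kappa^tG$,
$$\int_\kappa^\infty\frac{2t}\kappa G^2\,dt\le2vB+\frac{B^2}\kappa.$$
The sum is at most $A+B(v+B/\kappa)\le A+B$, proving (10).

**Step 7: Proof of part 3.** Let $Z_{ij}=\ell(C)$ for the smallest bin $C$ containing both $i$ and $j$, with $Z_{ij}=0$ if there is none. Then $0\le\Sigma_{ij}\le F_\kappa(Z_{ij})$.

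For $z\ge0$, the set $\{j:Z_{ij}>z\}$ is empty or is a bin of probability at most $\min\{\pi,e^{-z}\}$. For fixed $\theta\in(0,1)$, it follows that
$$\zeta:=\max_i\sum_jp_jF_\kappa(Z_{ij})e^{\theta Z_{ij}}\le\int_{\log(1/\pi)}^\infty F_{\kappa_0}(z)e^{-(1-\theta)z}dz.$$
The right side tends to zero as $\pi\to0$.

Fix $\epsilon>0$. Let $k=\mathrm{KL}(\mu\|p)\le\kappa$ and $f=\mu/p$. Let $\mu^+$ be the restriction of $\mu$ to $\{\log f>1+1/\epsilon\}$. From $h(f-1)\ge f(\log f-1)$ we obtain
$$\mu^+(\Omega)\le\epsilon k,\qquad \int\log f\,d\mu^+\le(1+\epsilon)k.$$
The density $r$ of $\mu-p-\mu^+$ satisfies $r^2\le C_\epsilon h(f-1)$, where $C_\epsilon$ depends only on $\epsilon$. Using $r_ir_j\le(r_i^2+r_j^2)/2$ gives
$$\|\mu-p-\mu^+\|_\Sigma^2\le\zeta C_\epsilon k.$$

Now split the sum $\|\mu^+\|_\Sigma^2=\sum_{i,j}\Sigma_{ij}\mu_i^+\mu_j^+$ into two parts.

- Pairs with $\min\{f_i,f_j\}\le e^{\theta Z_{ij}}$ contribute at most $2\zeta\mu^+(\Omega)$.
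- For all other pairs, $\Sigma_{ij}\le\theta^{-2}F_\kappa(\min\{\log f_i,\log f_j\})$. They contribute at most $\theta^{-2}\int G^2dF_\kappa$, where $G(t)=\mu^+\{\log f>t\}$.

Applying (10) to $G/(1+\epsilon)$ gives
$$\|\mu^+\|_\Sigma^2\le\big[\theta^{-2}(1+\epsilon)^2+2\zeta\epsilon\big]k.$$
The same estimates hold for $\nu$. Since $\Sigma$ has nonnegative entries, $\|\mu^+-\nu^+\|_\Sigma^2\le\|\mu^+\|_\Sigma^2+\|\nu^+\|_\Sigma^2$. The triangle inequality now yields
$$\lambda_\kappa(\Sigma)^{-1/2}\le\big[\theta^{-2}(1+\epsilon)^2+2\zeta\epsilon\big]^{1/2}+(2\zeta C_\epsilon)^{1/2}.$$
Let $\pi\to0$, and then $\epsilon\to0$ and $\theta\to1$. ∎

### G. Proof of Theorem 4 (Achievable Profiles)

**Step 1: Necessity.** Put $\Pi_0=\{\Omega\}$. Let $\mathcal H_i\subset L^2(p)$ consist of the functions that are constant on the bins of $\Pi_i$ and have mean zero on each bin of $\Pi_{i-1}$. These spaces are orthogonal, and $\dim\mathcal H_i=n_i-n_{i-1}$. Let $\tau_i$ be the trace on $\mathcal H_i$ of the quadratic form $Q(f)=\lambda_\kappa\|fp\|_\Sigma^2$.

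Independently in each bin of $\Pi_{i-1}$, choose a uniformly random half of its sub-bins. Let $f=1$ on the chosen sub-bins and $f=-1$ elsewhere. Then $f\in\mathcal H_i$ and $\|f\|_{L^2(p)}=\|fp\|_{(i)}=1$.

Within each parent bin, the values of $f$ are exchangeable and sum to zero. The covariance of $f$ is therefore the projection onto $\mathcal H_i$ divided by its dimension. Testing the profile at $q=(1+f)p$ gives
$$a_i\le\mathbb EQ(f)=\frac{\tau_i}{n_i-n_{i-1}}.$$

Next, draw $C$ uniformly from $\Pi_j$ and let $f=n_j\mathbf 1_C-1$, so that $fp=p_C-p$. For $g\in\mathcal H_1\oplus\dots\oplus\mathcal H_j$, the inner product $\langle f,g\rangle$ is the value of $g$ on $C$. The covariance of $f$ is thus the projection onto this direct sum. Lemma 1 gives
$$\sum_{i\le j}\tau_i=\mathbb EQ(f)\le F_\kappa(\log n_j),$$
and (2) follows.

**Step 2: Sufficiency.** For the stated weights, Cauchy–Schwarz gives
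$$\|x\|_\Sigma^2\ge\sum_{i\ge j}(a_i-a_{i+1})\|x\|_{(i)}^2\ge a_j\|x\|_{(j)}^2.$$
Hence $\Sigma$ achieves $\lambda_\kappa(\Sigma)\,a$. For $C\in\Pi_j$, summation by parts and (2) give
$$s(C)\le a_1+\sum_{i\le j}(n_i-n_{i-1})a_i\le\frac{n_1}{n_1-1}F_\kappa(\log n_j).$$
Part 3 of Theorem 3, applied to $(1-1/n_1)\Sigma$, yields $\lambda_\kappa(\Sigma)\ge1-o(1)$.

If $\kappa\ge\log n_J$, the explicit $\vartheta$ satisfies $\vartheta s(C)\le\log n_j-4$. Part 2 of Theorem 3 then gives $\lambda_\kappa(\Sigma)\ge\lambda_\infty(\Sigma)\ge\vartheta$. ∎

### H. Proof of Corollary 2 (Cost of an Unknown Resolution)

Write $f_j=F_\kappa(j\log2)$. Theorem 4 with a single partition gives $a_j^*=(1+o(1))2^{-j}f_j$, uniformly in $j\ge j_0$. The profile $2^{-j}f_j$ is nonincreasing for $j\ge3$. Applying Theorem 4 to all the partitions gives
$$R=(1+o(1))\max_{j_0\le j\le J}\frac1{f_j}\Big(f_{j_0}+\frac12\sum_{j_0<i\le j}f_i\Big).$$
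If $\kappa\ge\log n$, then $f_j$ is proportional to $j$, and the maximum is $(1+o(1))J/4$. If $\kappa<\infty$ is fixed, then $f_j$ is proportional to $j^2$ once $j_0$ is large, and the maximum is $(1+o(1))J/6$. ∎
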